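# Approximating the Optimal Feedback Policy in Linear Bandits with Latent Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bandit whose reward is bilinear in the action and in a hidden state with controlled linear Gaussian dynamics. Published regret bounds for this model compare with the best open-loop action sequence, which can earn nothing on systems where feedback earns a constant per round. Competing with the best feedback policy is a dual control problem, because each action earns reward, moves the state, and selects what is measured. We show that its polynomial-time approximability is governed by the signal-to-noise ratio. Let $\kappa$ be one plus this ratio, and let $L$ be the memory length. One semidefinite program bounds the value of every history-dependent policy. Its solution can be rounded to a policy within a factor $O(\kappa+\sqrt\kappa\log L)$ of optimal, in any state and action dimension. For unknown stable systems, a polynomial-time explore-then-commit algorithm attains such a factor up to an additive $\tilde O(\sqrt T)$. Conversely, achieving $\kappa^{1-\epsilon}$ times any polylogarithmic factor is NP-hard.

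## 1 Introduction

A recommender changes the preferences of its users, and it sees those preferences only through the items it shows. Choi et al. (2025) model this situation by

$$r_t=u_t^\top Cx_t+z_t,\qquad x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}$$

Here $u_t\in[-1,1]^p$ is the action, $x_t\in\mathbb R^n$ is hidden, and only the reward $r_t$ is observed. They prove $\tilde O(T^{2/3})$ regret, which Hwang et al. (2026) improve to $\tilde O(\sqrt T)$. Both analyses require exact nonconvex maximization, and both compare with the best action sequence fixed in advance.

This benchmark can miss all of the available reward. Take $n=p=1$, $A=1/2$, $B=0$ and $C=1$. Every fixed sequence earns zero in expectation, whereas $u_1=1$, $u_t=\operatorname{sign}(u_{t-1}r_{t-1})$ earns $\Omega(T)$. Choi et al. close their paper by asking for a closed-loop theory. The obstacle is that actions determine what the learner finds out about the state, so estimation and control do not separate.

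We give a semidefinite relaxation of the entire class of feedback policies. A Gaussian identity expresses the value of any policy, however nonlinear or adaptive, as a linear function of two moment matrices. These matrices satisfy a linear matrix inequality. Hyperplane rounding, which Choi et al. use to select a sequence, then tells us what to measure.

**Contributions:**

- **Relaxation:** A semidefinite program of polynomial size upper bounds the optimal closed-loop value (Proposition 1).
- **Algorithm:** We round it with ratio $O(\kappa+\sqrt\kappa\log(L+2))$ (Theorem 4). For bounded $\kappa$, this matches the order of the classical guarantee for the open-loop problem. If also $B=0$, the ratio is constant.
- **Regret:** Without knowing the system, we attain such a ratio with additive loss $\tilde O(\sqrt T)$. No optimization oracle, observability or controllability is needed (Theorem 5).
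- **Hardness:** The exponent of $\kappa$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6).

**Organization:** §2 defines the benchmark and the relaxation. §3, §4 and §5 state the results on planning, learning and hardness. §6 analyzes the regret, §7 reviews earlier work, and §8 lists open questions. The remaining proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. A process written without a time index is stacked over time. The $p\times p$ block of a matrix $X$ for rounds $t,s$ is $X_{ts}$. We call $X$ *causal* if $X_{ts}=0$ for $s\ge t$. The map $\operatorname{clip}_R$ truncates each coordinate to $[-R,R]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Problem Formulation

Rounds are $t=1,\dots,T$, and $x_1=0$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$ are all independent. We assume that $\sigma_z>0$ is known, and rescale so that $\sigma_z=1$. Gaussian noise is a restriction relative to the sub-Gaussian noise of Choi et al., and our relaxation depends on it.

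### 2.1 Policies, Benchmark, and Regret

For $k\ge1$, let $G_k=CA^{k-1}B$ and $H_k=CA^{k-1}\Sigma_w^{1/2}$. Unrolling (1) gives

$$r_t=u_t^\top\big((Mu)_t+\xi_t\big)+z_t,\qquad \xi\sim\mathcal N(0,K). \tag{2}$$

Here $M$ is causal with $M_{ts}=G_{t-s}$, and $\xi_t=\sum_{k=1}^{t-1}CA^{k-1}w_{t-k}$.

An *instance* is any pair $(M,K)$ with $M$ causal and $K\succeq0$, so instances include time-varying systems. It has *memory* $L$ if $M_{ts}=0$ for $t-s>L$. The choice $L=T$ is always valid.

A *policy* selects $u_t\in[-1,1]^p$ as a measurable function of a random seed and $r_1,\dots,r_{t-1}$. Any process whose $t$-th term is a function of these variables is *predictable*. Define

$$V(\pi)=\mathbb E\sum_t r_t=\mathbb E[u^\top Mu+u^\top\xi],\qquad V^\star=\sup_\pi V(\pi).$$

The supremum includes policies that know the system. Following Kakade et al. (2009), the $\alpha$-regret is $R_T^\alpha(\pi)=V^\star/\alpha-V(\pi)$.

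Throughout, $\kappa$ satisfies

$$1+u^\top K_{tt}u\le\kappa\qquad\text{for all }t\text{ and all }u\in[-1,1]^p. \tag{3}$$

Thus $\kappa=O(1)$ means that the state noise moves a single reward by at most a constant multiple of the reward noise. This places no restriction on $B$. A value within a factor $\pi/2$ of the smallest valid $\kappa$ can be computed by semidefinite programming (Nesterov, 1998).

### 2.2 A Relaxation of All Feedback Policies

Let $\nu$ be the value of the following program in matrices of order $pT$:

$$\begin{aligned}\max\quad&\operatorname{tr}(MX)+\operatorname{tr}(JK)\\ \text{subject to}\quad&\begin{pmatrix}X-JKJ^\top&J\\J^\top&U\end{pmatrix}\succeq0,\qquad \operatorname{diag}X\le1,\quad\operatorname{diag}U=1,\\ &J\text{ causal},\qquad U=\operatorname{blockdiag}(U_1,\dots,U_T).\end{aligned}\tag{4}$$

A Schur complement makes the constraint linear. An equivalent form is that $U\succeq0$ and, for some causal $F$,

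$$J=FU^{1/2},\qquad X\succeq JKJ^\top+FF^\top. \tag{5}$$

One can take $F=J(U^{1/2})^\dagger$.

**Proposition 1.** *Fix a policy. Let $a$ be a predictable $\mathbb R^p$-valued process whose coordinates have second moments at most one. Then $\mathbb E[a^\top Ma+a^\top\xi]\le\nu$. In particular, $V^\star\le\nu$.*

Appendix A gives the proof. Its main step is the identity $\mathbb E[a\xi^\top]=JK$, where $J_{ts}=\mathbb E[a_tu_s^\top z_s]$. A policy can therefore correlate with the hidden state only by responding to the noise in its own measurements. The matrix $J$ records this response, and $U$ records the directions measured.

## 3 Main Result: Closed-Loop Planning

The usual open-loop relaxation is

$$\nu_0=\max\{\operatorname{tr}(MX):X\succeq0,\ \operatorname{diag}X=1\}. \tag{6}$$

It satisfies $0\le\nu_0\le\nu$. Our planner compares these two values. With $c_0$ a sufficiently large absolute constant, set

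$$\chi=L+1,\quad \gamma=\frac1{\sqrt{2\pi}},\quad R_0=\sqrt{2\log(8\chi)},\quad R=c_0\log(2\kappa\chi),\quad c=\min\Big\{\frac1R,\frac{\gamma}{18\sqrt\kappa}\Big\}.$$

> **Algorithm 1: Probe-and-Filter**
>
> **Require:** An instance $(M,K)$ with memory $L$, and $\kappa$ satisfying (3).
>
> Solve (4) for $(X,J,U)$ and (6) for $X^0$. Compute $F$ as in (5).
>
> **I. Open-loop branch** (if $\nu_0\ge\nu/2$). Draw $g\sim\mathcal N(0,X^0)$ and play $\operatorname{clip}_{R_0}(g)/R_0$.
>
> **II. Feedback branch** (otherwise). Draw independent fair bits $b_t$ and vectors $h_t\sim\mathcal N(0,I_p)$. In round $t$:
>
> 1. Compute $a_t=\kappa^{-1/2}\sum_{s<t}F_{ts}y_s$.
> 2. If $b_t=1$, play the probe $v_t=\operatorname{sign}(U_t^{1/2}h_t)$ and set $y_t=h_t\,(r_t-v_t^\top(Mu)_t)$.
> 3. If $b_t=0$, play $c\operatorname{clip}_R(a_t)$ and set $y_t=0$.

We count real arithmetic operations and treat semidefinite programs as solved exactly. Solving them to a small constant relative error changes only the constants below.

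### 3.1 Open-Loop Branch

**Proposition 2.** *The open-loop branch has value at least $\nu_0/(2R_0^2)$.*

This is the known truncation argument of Charikar and Wirth (2004) and Alon et al. (2006). Appendix B includes its short proof.

### 3.2 Feedback Branch

A probe returns one scalar. Multiplying that scalar by the Gaussian vector that generated the probe gives an unbiased vector measurement of $\gamma U_t^{1/2}\xi_t$. The filter $F$ turns these measurements into actions. Probes also move the state, but a sign symmetry makes their expected contribution to the reward zero.

**Proposition 3.** *If $\nu_0<\nu/2$, the feedback branch has value at least $c\gamma\nu/(16\sqrt\kappa)$.*

The proof is in Appendix B. The delicate point is that the clipping error must be small relative to $\nu$, which may be much smaller than the norms of $M$ and $K$. We obtain this by applying Proposition 1 to the error itself.

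### 3.3 Approximation Guarantee

**Theorem 4.** *On every instance with memory $L$, Algorithm 1 runs in polynomial time, and its policy $\pi$ satisfies*

$$V(\pi)\le V^\star\le\nu\lesssim\big(\kappa+\sqrt\kappa\log(L+2)\big)\,V(\pi).$$

This follows from Propositions 1–3, since $R_0^2\lesssim\log(L+2)$ and $\sqrt\kappa/c\lesssim\kappa+\sqrt\kappa\log(L+2)$. If $B=0$, we may take $L=0$, and the ratio is $O(\kappa)$.

Theorem 4 can be read as an approximate separation principle. Up to the stated factor, all measurements can be scheduled before the first round, and a clipped linear filter suffices for control.

## 4 Main Result: Unknown Dynamics

**Assumption 1.** The learner knows $\phi\ge1$ and $\rho\in(0,1)$ such that $\|G_k\|,\|H_k\|\le\phi\rho^k$ for all $k\ge1$.

Such constants exist whenever $A$ is Schur-stable. Let $\tau=1/(1-\rho)$, and let $\Gamma_k=\sum_{j\ge1}H_{j+k}H_j^\top$ be the stationary autocovariances of $\xi$. For the system (1) we now fix

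$$\kappa=1+\max_{u\in[-1,1]^p}u^\top\Gamma_0u.$$

This satisfies (3), and the learner need not know it. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $p,\phi,\tau,\log T$. Set

$$L=\lceil2\tau\log T\rceil,\qquad N=\lceil10p\phi\tau^2L^2\rceil.$$

The *block instance* $(M_\circ,K_\circ)$ has $N$ rounds. The matrix $M_\circ$ has blocks $G_{t-s}$ for $1\le t-s\le L$ and zeros elsewhere. The matrix $K_\circ$ is the stationary covariance. Let $\nu_\circ$ be the value of (4) for this instance.

> **Algorithm 2: Explore, then Commit to Feedback**
>
> Divide time into cycles, each with $N$ zero actions followed by $N$ active rounds. Play zero in any rounds or cycles left over by rounding.
>
> **I. Exploration phase** (first half of the cycles)
>
> 1. Play the test sequences $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ ($i<j$) equally often, where $\mathbf e_i$ are the unit vectors of $\mathbb R^{pN}$. Record the total active reward of each cycle.
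> 2. For each test $u$, estimate $u^\top M_\circ u$ by the sample mean, and $u^\top K_\circ u$ by the sample variance minus $N$. Recover $\hat M$ and $\hat K$ entrywise by polarization.
> 3. Set $\hat M$ to zero outside $1\le t-s\le L$ and clip its entries to $[-\phi,\phi]$. Clip the eigenvalues of $\hat K$ to $[0,\phi^2\tau^2]$.
>
> **II. Commit phase** (remaining cycles)
>
> 4. Compute a valid $\hat\kappa$ for $\hat K$ as in §2.1. Run Algorithm 1 for $(\hat M,\hat K)$ afresh in the active rounds of each cycle.

**Theorem 5.** *Under Assumption 1, Algorithm 2 runs in time $\mathrm{poly}\cdot T$ and satisfies*

$$R_T^\alpha\le\mathrm{poly}\cdot\sqrt T\qquad\text{with}\qquad \alpha\lesssim\kappa+\sqrt\kappa\,\log(2+\tau\log T).$$

We prove this in §6. Neither the bounds nor the running time involve $n$. Spending half the horizon on exploration costs only a constant factor in $\alpha$, which is why the additive term is of order $\sqrt T$.

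## 5 Main Result: Hardness

**Theorem 6.** *Fix $\epsilon\in(0,1)$ and $b\ge1$, and let $\alpha=b\,\kappa^{1-\epsilon}\log^b(2np\phi\tau T)$. Consider rational systems (1) satisfying Assumption 1, with $T$ in unary.*

*(a) Estimating $V^\star$ within a factor $\alpha$ is NP-hard.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with running time polynomial in the input length, $\phi$ and $\tau$ guarantees $R^\alpha_T\le(np\phi\tau)^bT^{1-\epsilon}$. This holds even if the algorithm is given the system.*

The theorem rests on the following reduction.

**Proposition 7.** *Given a graph with $d\ge2$ vertices and independence number $\iota$, one can construct in polynomial time a rational system (1) and an integer $t_0$ with these properties. The matrix $A$ is nilpotent, $\kappa\le3d$, and $n,p,\phi,\tau,t_0\le d^{O(1)}$. For every $T\ge2t_0$,*

$$d^{-7}\iota T\lesssim V^\star\lesssim d^{-7}\iota T.$$

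Appendix D proves both statements. The system contains one weak signal per vertex, hidden under interference. The interference can be filtered out for many signals at once essentially only when they form an independent set. Since the open-loop problem always admits ratio $O(\log T)$, the polynomial hardness comes from choosing what to measure.

## 6 Regret Analysis

Every policy has $|\mathbb Er_t|\le\mathrm{poly}$. We may therefore assume that $T$ exceeds any fixed $\mathrm{poly}$ quantity, since otherwise Theorem 5 is immediate. The next two propositions are proved in Appendix C.

### 6.1 Upper Bounding the Benchmark

**Proposition 8.** $\;V^\star\le 5(T/N)\,\nu_\circ+\mathrm{poly}$.

The optimal policy may use its whole history. Proposition 8 shows that restarting after $N$ rounds loses only a constant factor in the relaxation.

### 6.2 Lower Bounding the Reward of a Cycle

**Proposition 9.** *The exploration phase has expected reward at least $-\mathrm{poly}$. Each commit cycle has expected reward at least $\nu_\circ/\alpha'-\mathrm{poly}/\sqrt T$, where $\alpha'\lesssim\kappa+\sqrt\kappa\log(L+2)$.*

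### 6.3 Completing the Proof

There are at least $T/(8N)$ commit cycles. Propositions 8 and 9 give

$$V(\pi)\ge\frac{T\nu_\circ}{8N\alpha'}-\mathrm{poly}\cdot\sqrt T\ge\frac{V^\star}{40\alpha'}-\mathrm{poly}\cdot\sqrt T.$$

This proves Theorem 5 with $\alpha=40\alpha'$. ∎

## 7 Related Work

The closest results are those of Choi et al. (2025) and Hwang et al. (2026). Given exact maximization, they compete with the full open-loop value. We compete in polynomial time with a fraction of the closed-loop value, so neither type of guarantee implies the other. Gornet and Sinopoli (2024) and Trella et al. (2024) use past rewards to predict a hidden state that the actions do not affect.

For quadratic control with bilinear observations, Sattar et al. (2025) show that the separation principle fails. Cao et al. (2026) evaluate belief-space predictive control empirically. Maynard-Zhang et al. (2026) prove that occasional probing can beat certainty equivalence by $\Omega(T)$ in scalar systems. These works use a different objective and do not give an approximation ratio.

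Relaxations of restless bandits and sensor scheduling appear in Guha et al. (2010) and Le Ny et al. (2011), for arms that evolve independently. Gupta et al. (2006) study random sensor schedules. Proposition 1 uses a posterior score argument of the kind behind the Van Trees (1968) inequality. It is related in spirit to the limits on adaptive sensing of Arias-Castro et al. (2013).

Our probes use the rounding of Goemans and Williamson (1995). Blocks with a warm-up period appear in Clerici et al. (2024) and Hwang et al. (2026). The smooth windows in Proposition 8 adapt IMS localization (Simon, 1983).

Ye et al. (2021) prove inapproximability of static sensor selection for Kalman filtering. Our reduction borrows the connection between interference and independent sets from Luo and Zhang (2008). It also uses a weighted Caro–Wei inequality familiar from Mannor and Shamir (2011).

## 8 Conclusion

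The optimal feedback policy for (1) can be approximated and learned in polynomial time. The ratio is linear in the signal-to-noise ratio up to a logarithm of the memory, and the exponent one cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not shown that the term $\sqrt\kappa\log L$ is necessary, and we have not optimized the constants or the polynomial in Theorem 5. Non-Gaussian noise remains open, as do objectives in which probing has a direct cost.

# Appendix

## A The Relaxation

### A.1 Proof of Proposition 1

Let $\psi_t=z_tu_t$, and set

$$X=\mathbb E[aa^\top],\qquad J=\mathbb E[a\psi^\top],\qquad U=\mathbb E[\psi\psi^\top].$$

The variable $z_s$ is independent of the seed, $\xi$ and $z_1,\dots,z_{s-1}$. These determine $a_t$ and $u_t$ for $t\le s$. Hence $J$ is causal, $\mathbb E[\psi\xi^\top]=0$, and $U$ is block diagonal with blocks $\mathbb E[u_tu_t^\top]$.

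Let $\mathcal F$ be generated by the seed and all rewards. The variables

$$o_t=r_t-u_t^\top(Mu)_t=u_t^\top\xi_t+z_t$$

are $\mathcal F$-measurable. Write $\xi=K^{1/2}g$ with $g$ standard Gaussian. Each action is a function of the seed and earlier rewards. By Bayes' rule, the density of $g$ given $\mathcal F$ is therefore proportional to

$$\exp\Big(-\tfrac12\|g\|^2-\tfrac12\sum_t\big(o_t-u_t^\top(K^{1/2}g)_t\big)^2\Big). \tag{7}$$

The gradient of its logarithm is $-g+K^{1/2}\psi$, and this gradient has conditional mean zero. Thus $\mathbb E[\xi\mid\mathcal F]=K\,\mathbb E[\psi\mid\mathcal F]$. Since $a$ is $\mathcal F$-measurable,

$$\mathbb E[a\xi^\top]=JK.$$

It follows that the block matrix in (4) is the second moment matrix of $(a-J\xi,\psi)$, so it is positive semidefinite. Raising the diagonal entries of $U$ to one preserves this property. The resulting feasible point has objective $\mathbb E[a^\top Ma+a^\top\xi]$. Taking $a=u$ gives $V^\star\le\nu$. ∎

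## B Closed-Loop Planning

### B.1 A Dual Seminorm

**Lemma 1.** *There is a diagonal $D\succeq0$ with $\operatorname{tr}D=\nu_0$ such that $P=D-(M+M^\top)/2$ satisfies $0\preceq P\preceq\chi D$.*

*Proof.* Program (6) is strictly feasible. Duality gives a diagonal $D$ with $\operatorname{tr}D=\nu_0$ and $P\succeq0$. Since $M$ has zero diagonal, $D\succeq0$.

Split a vector $x$ into $\chi$ parts $x^{(j)}$ according to the round modulo $\chi$. The matrix $M$ vanishes within each part, so

$$x^\top Px\le\chi\sum_j x^{(j)\top}Px^{(j)}=\chi\,x^\top Dx.\qquad∎$$

For a random vector $a$, define the seminorm $\|a\|_P=(\mathbb E\,a^\top Pa)^{1/2}$. Lemma 1 gives

$$\mathbb E\,a^\top Ma\ge-\|a\|_P^2,\qquad \|a\|_P^2\le\chi\nu_0\max_i\mathbb Ea_i^2, \tag{8}$$

where $i$ ranges over all $pT$ coordinates.

### B.2 Proof of Proposition 2

Write $\operatorname{clip}_{R_0}(g)=\theta g+e$, where $\theta=\Pr(|g_i|\le R_0)\ge0.95$. Gaussian integration by parts gives $\mathbb E[eg^\top]=0$. By this orthogonality,

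$$\mathbb Ee_i^2\le\mathbb E(\operatorname{clip}_{R_0}(g_i)-g_i)^2\le \exp(-R_0^2/2)=\frac1{8\chi}.$$

The sequence is independent of $\xi$. By (8), its value is at least $(\theta^2-1/8)\nu_0/R_0^2\ge\nu_0/(2R_0^2)$. ∎

### B.3 Moments of the Filter

**Lemma 2.** *Let $\ell=\operatorname{tr}(JK)$. In the feedback branch,*

$$\mathbb E[aa^\top]\preceq X,\qquad\mathbb E[a^\top\xi]=\frac{\gamma\ell}{\sqrt\kappa},\qquad\|a_i\|_{L^q}\le3q$$

*for every coordinate $i$ and every even $q\ge2$.*

*Proof.* We have $y_t=b_th_t(v_t^\top\xi_t+z_t)$. The columns of $U_t^{1/2}$ are unit vectors, so $\mathbb E[h_tv_t^\top]=\sqrt{2/\pi}\,U_t^{1/2}$. Hence $\mathbb E[y_t\mid\xi]=\gamma U_t^{1/2}\xi_t$.

Given $\xi$, the vectors $\tilde y_t=y_t-\mathbb E[y_t\mid\xi]$ are independent and centered. Moreover,

$$\mathbb E[\tilde y_t\tilde y_t^\top]\preceq\mathbb E[y_ty_t^\top]=\tfrac12\mathbb E\big[h_th_t^\top(1+v_t^\top K_{tt}v_t)\big]\preceq\kappa I.$$

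The first two claims now follow from (5) and the identity $a=\kappa^{-1/2}(\gamma J\xi+F\tilde y)$.

For the third claim, split row $i$ of $F$ into vectors $f_s\in\mathbb R^p$. By (5), $\sum_s\|f_s\|^2\le1$. Let $O_s=(v_s^\top\xi_s+z_s)/\sqrt\kappa$. Symmetrization given $\xi$, with independent signs $\sigma_s$, yields

$$\kappa^{-1/2}\|(F\tilde y)_i\|_{L^q}\le2\Big\|\sum_s\sigma_sb_s\langle f_s,h_s\rangle O_s\Big\|_{L^q}.$$

Expand the $q$-th power of the sum. Only monomials with all exponents even survive. Given all $h_s$ and $b_s$, each $O_s$ is centered Gaussian with variance at most one. By Hölder's inequality, every degree-$q$ monomial in the $O_s$ has conditional mean at most $q^{q/2}$. The $q$-th moment of the sum is therefore at most

$$q^{q/2}\,\mathbb E\Big(\sum_s\langle f_s,h_s\rangle\Big)^q\le q^q.$$

Finally, $(J\xi)_i$ is centered Gaussian with variance at most one. Thus $\|a_i\|_{L^q}\le\sqrt q+2q\le3q$. ∎

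### B.4 Proof of Proposition 3

We have $\operatorname{tr}(MX)\le\operatorname{tr}(DX)\le\nu_0<\nu/2$, and hence $\ell>\nu/2>\nu_0$.

Let $\bar a=\operatorname{clip}_R(a)$ and $e=a-\bar a$. For even $q$ with $12q\le R$, Lemma 2 gives

$$\mathbb Ee_i^2\le \frac{\mathbb E|a_i|^q}{(12q)^{q-2}}\le144q^24^{-q}.$$

Take $q$ of order $\log(2\kappa\chi)$ and $c_0$ large enough. Then $\mathbb Ee_i^2\le\delta^2$, where $\delta=\gamma/(6\sqrt{\kappa\chi})$.

*Probes contribute nothing.* Write $u_t=b_tv_t+u'_t$ with $u'_t=c(1-b_t)\bar a_t$. These actions are feasible because $cR\le1$.

For a fixed $t$, negating $(h_t,z_t)$ preserves the joint law. It leaves $\xi$, every $y_s$, the process $u'$ and the other probes unchanged, and it negates $v_t$. Since $M_{tt}=0$, every reward term containing $v_t$ has mean zero. Therefore

$$V(\pi)=\mathbb E[u'^\top\xi]+\mathbb E[u'^\top Mu'].$$

*Linear term.* Apply Proposition 1 to the predictable process $e/(\delta\sqrt\chi)$. Together with (8), it gives

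$$\mathbb E[e^\top\xi]\le\delta\sqrt\chi\,(\nu+\nu_0)\le\frac{\gamma\ell}{2\sqrt\kappa}.$$

The bit $b_t$ is independent of $(\bar a_t,\xi)$. By Lemma 2,

$$\mathbb E[u'^\top\xi]=\frac c2\,\mathbb E[(a-e)^\top\xi]\ge\frac{c\gamma\ell}{4\sqrt\kappa}.$$

*Quadratic term.* Write $u'=\frac c2(a-e+a')$, where $a'_t=(1-2b_t)\bar a_t$. Each of the three vectors has squared seminorm at most $\ell$:

- By Lemma 2, $\|a\|_P^2\le\operatorname{tr}(PX)\le\nu_0-(\nu-\ell)\le\ell$.
- By (8), $\|e\|_P^2\le\chi\delta^2\nu_0\le\ell$.
- The sign $1-2b_t$ is independent of $(\bar a_t,a'_s)$ for $s<t$. Hence $\mathbb E\,a'^\top Ma'=0$, and $\|a'\|_P^2=\mathbb E\,a'^\top Da'\le\nu_0\le\ell$.

The triangle inequality and (8) give $\mathbb E\,u'^\top Mu'\ge-\frac94c^2\ell$. Since $c\le\gamma/(18\sqrt\kappa)$,

$$V(\pi)\ge c\ell\Big(\frac{\gamma}{4\sqrt\kappa}-\frac{9c}4\Big)\ge\frac{c\gamma\ell}{8\sqrt\kappa}\ge\frac{c\gamma\nu}{16\sqrt\kappa}.\qquad∎$$

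## C Regret Analysis

### C.1 Two Perturbation Lemmas

**Lemma 3.** *Let $(X,J,U)$ be feasible in (4) for $K$. Let $W$ be block diagonal with blocks $\omega_tI_p$, where $|\omega_t|\le1$. If $K'\succeq0$ and $WK'W\preceq K+I/p$, then $(WXW/2,\,WJW/2,\,U)$ is feasible for $K'$.*

*Proof.* Since $U\preceq pI$, we have $JJ^\top\preceq pFF^\top$. Put $J'=WJW/2$ and $F'=WFW/2$. Then $J'=F'U^{1/2}$, and

$$J'K'J'^\top+F'F'^\top\preceq\tfrac14W(JKJ^\top+2FF^\top)W\preceq\tfrac12WXW.$$

This is (5). ∎

**Lemma 4.** *Allow $\xi$ in (2) to have mean $\mu$. Consider two $N$-round instances $(M^i,K^i,\mu^i)$, $i=0,1$, with all six norms at most $\Lambda\ge1$. The values of any fixed policy on the two instances differ by at most $(2pN\Lambda)^{O(1)}\Delta$, where*

$$\Delta=\|M^1-M^0\|+\|K^1-K^0\|+\|\mu^1-\mu^0\|.$$

*Proof.* Interpolate linearly between the instances. Fix the seed, so that $u$ is a function of the reward vector $r$. Integrating out $\xi$ shows that the density at $r$ equals the $\mathcal N(m,\Sigma)$ density at $r$, where

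$$m_t=u_t^\top((Mu)_t+\mu_t),\qquad\Sigma_{ts}=\mathbf 1\{t=s\}+u_t^\top K_{ts}u_s,\qquad u=u(r).$$

The derivative of the log density along the interpolation is

$$\dot m^\top\Sigma^{-1}(r-m)+\tfrac12(r-m)^\top\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}(r-m)-\tfrac12\operatorname{tr}(\Sigma^{-1}\dot\Sigma).$$

Because $\Sigma\succeq I$, its absolute value is at most $(2pN\Lambda)^{O(1)}\Delta(1+\|r\|^2)$.

The densities have uniformly Gaussian tails, so we may differentiate $\mathbb E\sum_tr_t$ under the integral. The actions are bounded, so $\mathbb E\|r\|^3\le(2pN\Lambda)^{O(1)}$. Integrating the derivative proves the claim. ∎

### C.2 Proof of Proposition 8

Let $\bar K$ be the stationary covariance over $T$ rounds. Assumption 1 gives, for $t\ge s$,

$$\|\bar K\|\le\phi^2\tau^2,\qquad\|K_{ts}\|\le\phi^2\tau\rho^{t-s},\qquad\|K_{ts}-\Gamma_{t-s}\|\le\phi^2\tau\rho^{t+s}. \tag{9}$$

Let $(X,J,U)$ solve (4) over the full horizon. All entries of $X$ and $J$ lie in $[-1,1]$. For $1\le t-s\le L$, define

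$$\varphi_{ts}=\operatorname{tr}(G_{t-s}X_{st})+\operatorname{tr}(J_{ts}\Gamma_{t-s}^\top).$$

By (9) and $\rho^L\le T^{-2}$, we have $\nu\le\sum\varphi_{ts}+\mathrm{poly}$. Also $|\varphi_{ts}|\le2p^2\beta$, where $\beta$ is the largest absolute entry of $G_k$ or $\Gamma_k$ over $1\le k\le L$.

*Step 1: windows are feasible.* Fix $N\le i\le T-N$, and let $\vartheta_t=\pi\min\{1,(t-i)_+/N\}$. Let $W$ and $W'$ be block diagonal with blocks $(\sin\vartheta_t)I_p$ and $(\cos\vartheta_t)I_p$.

The matrix $WKW+W'KW'$ has blocks $\cos(\vartheta_t-\vartheta_s)K_{ts}$. Its distance from $K$ in spectral norm is at most

$$\sum_{k\ge1}\frac{\pi^2k^2}{N^2}\,\phi^2\tau\rho^k\le\frac{2\pi^2\phi^2\tau^4}{N^2}\le\frac1{2p}.$$

By (9) and $i\ge N$, we also have $\|W(\bar K-K)W\|\le\mathrm{poly}/T\le1/(2p)$. Hence $W\bar KW\preceq K+I/p$.

Apply Lemma 3 and restrict to rounds $i+1,\dots,i+N$. This gives a feasible point for the block instance. With $\omega_j=\sin(\pi j/N)\mathbf 1\{0\le j\le N\}$, it follows that

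$$2\nu_\circ\ge\sum_{1\le t-s\le L}\omega_{t-i}\,\omega_{s-i}\,\varphi_{ts}. \tag{10}$$

*Step 2: sum over windows.* We have $\sum_j\omega_j^2=N/2$ and

$$0\le\frac N2-\sum_j\omega_j\omega_{j+k}=\frac12\sum_j(\omega_{j+k}-\omega_j)^2\le\frac{\pi^2k^2}{2N}.$$

Sum (10) over $i$. Pairs with $2N\le s<t\le T-N$ receive the full weight $\sum_j\omega_j\omega_{j+t-s}$. The remaining pairs contribute at most $\mathrm{poly}$ in absolute value. Therefore

$$\nu\le\frac{4T}N\nu_\circ+\frac{2\pi^2p^2L^3}{N^2}\,T\beta+\mathrm{poly}. \tag{11}$$

*Step 3: absorb the middle term.* Suppose $\beta$ is attained at lag $k$. Let $Z$ be the $pN\times pN$ matrix that carries the sign of this entry at its $N-k$ positions below the block diagonal, and is zero elsewhere. Then $\|Z\|\le1$.

If the entry belongs to $G_k$, take $(X,J,U)=(I+(Z+Z^\top)/2,\,0,\,I)$. If it belongs to $\Gamma_k$, take $(I,\,Z/(2\phi\tau),\,I)$. Each choice is feasible for the block instance, and it shows that $\nu_\circ\ge N\beta/(4\phi\tau)$.

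By the choice of $N$, the middle term of (11) is then at most $T\nu_\circ/N$. Proposition 1 completes the proof. ∎

### C.3 Proof of Proposition 9

Rounds with zero action have mean reward zero. Condition on all randomness preceding a cycle. Its active rounds then form an instance $(M',K',\mu)$. Here $M'$ contains the untruncated Markov parameters, $K'$ comes from noise injected during the cycle, and $\mu$ carries earlier actions and noise. Since $\rho^N\le\rho^L\le T^{-2}$, for each fixed $q$ we have

$$\|M'-M_\circ\|+\|K'-K_\circ\|+\|\mu\|_{L^q}\le\mathrm{poly}/T. \tag{12}$$

*Exploration.* The values $u^\top M'u$ sum to zero over the test sequences. By (12), this phase has expected reward at least $-\mathrm{poly}$.

For a fixed test $u$, the recorded totals are independent $\mathcal N(u^\top M'u,\,u^\top K'u+N)$ variables plus the terms $u^\top\mu$. Each test is repeated at least $T/\mathrm{poly}$ times. The sample means and variances therefore have $L^2$ error at most $\mathrm{poly}/\sqrt T$.

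Step 3 of Algorithm 2 is a Frobenius projection onto convex sets containing $M_\circ$ and $K_\circ$. Consequently,

$$\varepsilon:=\|\hat M-M_\circ\|+\|\hat K-K_\circ\|\quad\text{satisfies}\quad\|\varepsilon\|_{L^2}\le\mathrm{poly}/\sqrt T.$$

*Commitment.* Suppose $\varepsilon\le1/p$. Then $\hat\kappa\le\frac\pi2(\kappa+1)$. Lemma 3 with $W=I$ shows that (4) has value at least $\nu_\circ/2-\mathrm{poly}\cdot\varepsilon$ on $(\hat M,\hat K)$. By Theorem 4, the planned policy has value at least

$$\nu_\circ/\alpha'-\mathrm{poly}\cdot\varepsilon$$

on that instance. The same bound holds when $\varepsilon>1/p$, because the planned value is nonnegative and $\nu_\circ\le\mathrm{poly}$.

Apply Lemma 4 to $(\hat M,\hat K,0)$ and $(M',K',\mu)$, with $\Lambda=\mathrm{poly}+\|\mu\|$. By (12) and the Cauchy–Schwarz inequality, the expected difference in value is at most $\mathrm{poly}/\sqrt T$. ∎

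## D Hardness

### D.1 The Construction

Write $i\sim j$ for adjacency, so that $i\not\sim i$. Set

$$m=d^9,\qquad m'=d^{10},\qquad\eta=d^{-2},\qquad\lambda=\eta/\sqrt{m'}=d^{-7}.$$

Let $q_1<\dots<q_d$ be the first $d$ primes above $m'$, and let $t_0=2m'q_d+2$.

Sequences in this appendix are indexed by time and extended by zero to $\mathbb Z$. We write $*$ for convolution. Let $f_j$ be the uniform probability vector on $\{q_j,2q_j,\dots,mq_j\}$, and let $g_j$ be the uniform probability vector on $\{q_j,2q_j,\dots,m'q_j\}$. Convolution with either is a contraction.

For $l\ne j$, the points $q_l,2q_l,\dots,m'q_l$ are distinct modulo $q_j$. Hence, if $x$ is supported on one residue class modulo $q_j$,

$$\|x*f_l\|=\|x\|/\sqrt m,\qquad\|x*g_l\|=\|x\|/\sqrt{m'}\qquad(l\ne j). \tag{13}$$

Let $\omega^i$ and $\zeta^j$ be independent standard Gaussian white sequences on $2\le t\le T$, with entry $t$ injected in round $t-1$. Define the signals $\theta^j=g_j*\zeta^j$. There are $p=2d$ action coordinates:

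- Sensing coordinate $i$ has actions $u^i$ and disturbance $\xi^i=\theta^i+\omega^i-\sum_{l\not\sim i}f_l*f_l*\omega^i$.
- Payoff coordinate $j$ has actions $v^j$ and disturbance $\eta\theta^j$.

For a filter $f$, let $Q_f(x)=\|f\|^2\|x\|^2-\|f*x\|^2$. This quadratic form is shift invariant and has zero diagonal, so a causal Toeplitz matrix represents it. Define $M$ by the quadratic form

$$\sum_i\Big(Q_{g_i}(u^i)+\sum_{l\not\sim i}Q_{f_l}(u^i)\Big)+\lambda\sum_jQ_{g_j}(v^j).$$

All filters are rational and have length less than $t_0=d^{O(1)}$. Shift registers realize them as a system (1) of polynomial size with $A$ nilpotent. Assumption 1 holds with $\tau=t_0$ and $\phi=d^{O(1)}$. Finally,

$$\kappa\le1+d(1+d/\sqrt m)^2+d(1+\eta)^2/m'\le3d.$$

### D.2 Proof of Proposition 7: Upper Bound

Fix a policy and let $\hat\zeta=\mathbb E[\zeta\mid\mathcal F]$. We first show that

$$\mathbb E\|\hat\zeta\|^2\le12\,\iota T/m'. \tag{14}$$

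Write $o=\Psi\zeta+\Xi\omega+z$, where $\Psi$ and $\Xi$ depend on the realized actions. As in (7), the posterior covariance of $\zeta$ is $(I+\mathcal I)^{-1}\succeq I-\mathcal I$, where

$$\mathcal I=\Psi^\top(I+\Xi\Xi^\top)^{-1}\Psi.$$

Hence $\mathbb E\|\hat\zeta\|^2\le\mathbb E\operatorname{tr}\mathcal I$. Each column $h$ of $\Psi$ contributes to this trace the amount

$$h^\top(I+\Xi\Xi^\top)^{-1}h=\min_x\big(\|x\|^2+\|h-\Xi x\|^2\big).$$

The column for $\zeta^j_s$ is $h_t=(u^j_t+\eta v^j_t)\,g_j(t-s)$. Put $D^j_t=1+\sum_{i\sim j}(u^i_t)^2$. Choose $x^i_t=u^i_th_t/D^j_t$ for $i\sim j$, and $x^i=0$ otherwise. Then

$$(h-\Xi x)_t=\frac{h_t}{D^j_t}+\sum_{i\sim j}\ \sum_{l\not\sim i}u^i_t\,(f_l*f_l*x^i)_t.$$

Every $l$ in this sum differs from $j$, and each $x^i$ is supported on one residue class modulo $q_j$. By (13), the double sum has norm at most $d^{3/2}\|x\|/\sqrt m\le\|x\|$. Also,

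$$\|x\|^2+\sum_t(h_t/D_t^j)^2=\sum_th_t^2/D^j_t.$$

The column therefore contributes at most $3\sum_th_t^2/D^j_t$. Summing over $s$ and $j$ gives

$$\operatorname{tr}\mathcal I\le\frac6{m'}\sum_t\Big(d\eta^2+\sum_j\frac{(u^j_t)^2}{D^j_t}\Big).$$

The inner sum is at most $\iota$. To see this, give vertex $j$ an independent exponential clock of rate $(u_t^j)^2$. The vertices that ring before all their neighbors form an independent set, and $j$ does so with probability at least $(u^j_t)^2/D^j_t$. This proves (14).

We now bound the reward. A filter and its time reversal have the same autocorrelation, so $|\langle x,f*y\rangle|\le\|f*x\|\,\|y\|$. For any single action coordinate $x$ and any $b>0$, it follows that

$$|\langle x,f*y\rangle|+bQ_f(x)\le\frac{\|y\|^2}{4b}+bT\|f\|^2. \tag{15}$$

Actions are $\mathcal F$-measurable, so $\zeta$ may be replaced by $\hat\zeta$ in the expected reward. Also $\mathbb E\langle u^i,\omega^i\rangle=0$, because $\omega^i_t$ is independent of $u^i_t$. By (14) and (15), the remaining terms have the following expected totals.

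- The payoff coordinates give at most $\frac{\eta^2}{4\lambda}\cdot\frac{12\iota T}{m'}+\frac{\lambda dT}{m'}\le(3\iota+1)\lambda T$.
- The terms $\langle u^i,\theta^i\rangle+Q_{g_i}(u^i)$ give at most $(3\iota+d)T/m'\le\lambda T$.
- The terms $-\langle u^i,f_l*f_l*\omega^i\rangle+Q_{f_l}(u^i)$ give at most $\frac54d^2T/m=\frac54\lambda T$. Here we take $y=f_l*\omega^i$ in (15).

Thus $V^\star\le7\lambda\iota T$. ∎

### D.3 Proof of Proposition 7: Lower Bound

Let $S$ be a maximum independent set, and let $\sigma_t$ be independent random signs. Play $u^i_t=\sigma_t\mathbf 1\{i\in S\}$. The sensing coordinates then earn zero in expectation. The learner can compute

$$\tilde o_t=\sigma_to_t=\sum_{i\in S}\xi^i_t+\sigma_tz_t+\sigma_t\eta\sum_jv^j_t\theta^j_t.$$

For $j\in S$ and $t\ge t_0$, play

$$v^j_t=\tfrac1{80}\operatorname{clip}_1\big(\sqrt{m'}\,(g_j*\tilde o)_t\big).$$

Set $v^j_t=0$ otherwise. These actions use only earlier rewards.

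Fix $j\in S$ and $t\ge t_0$. Write the argument of the clip as $Y+\Delta$, where $\Delta$ comes from the last sum in $\tilde o$. Then $\|\Delta\|_{L^2}\le d\eta/80\le1/40$.

The variables $Y$ and $\Theta=\sqrt{m'}\,\theta^j_t$ are jointly Gaussian and centered. They satisfy

$$\mathbb E\Theta^2=1,\qquad\mathbb E[Y\Theta]=m'\langle g_j*g_j,g_j\rangle=\frac{m'-1}{2m'}\ge\frac14.$$

We next bound the variance of $Y$. For each $i\in S$ we have $j\not\sim i$, so the filter applied to $\omega^i$ contains the term $l=j$. Shifting $g_j$ by at most $2m$ multiples of $q_j$ changes at most $4m$ entries. Hence $\|g_j-g_j*f_j*f_j\|\le2\sqrt m/m'$. Using (13) for the other terms,

$$\sqrt{m'}\,\Big\|g_j-\sum_{l\not\sim i}g_j*f_l*f_l\Big\|\le\frac2{\sqrt d}+\frac d{\sqrt m}\le\frac3{\sqrt d}.$$

The sequences $\omega^i$ thus contribute at most $9$ to $\operatorname{Var}Y$. The signals contribute at most $1+d/m'\le2$, and the reward noise contributes $1$. So $\operatorname{Var}Y\le12$, and Gaussian integration by parts gives

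$$\mathbb E[\Theta\operatorname{clip}_1(Y)]=\mathbb E[Y\Theta]\,\Pr(|Y|\le1)\ge\frac1{20}.$$

Clipping is 1-Lipschitz, so $\mathbb E[\Theta\operatorname{clip}_1(Y+\Delta)]\ge1/40$. Each pair $(j,t)$ therefore earns at least $\lambda/3200$ from the linear term.

Since $Q_{g_j}(v^j)\ge-\|v^j\|^2$, each pair loses at most $\lambda/6400$ to the quadratic term. For $T\ge2t_0$, we conclude that $V^\star\ge\lambda\iota T/12800$. ∎

### D.4 Proof of Theorem 6

For every $\epsilon'>0$, it is NP-hard to estimate the independence number of a $d$-vertex graph within a factor $d^{1-\epsilon'}$ (Håstad, 1999; Zuckerman, 2007).

On the systems of Proposition 7 with $2t_0\le T\le d^{O(1)}$, we have $\alpha=O(d^{1-\epsilon}\log^bd)$. An estimate of $V^\star$ within a factor $O(\alpha)$ therefore estimates $\iota$ within $d^{1-\epsilon/2}$ for large $d$. This proves (a).

For (b), choose $T$ to be a sufficiently large fixed power of $d$, so that $(np\phi\tau)^bT^{1-\epsilon}\le V^\star/(2\alpha)$. The algorithm's expected reward then lies in $[V^\star/(2\alpha),V^\star]$.

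We can simulate its interaction with the system in polynomial time. The algorithm reads polynomially many bits of the rewards, and these can be sampled with negligible total variation error. Its total reward has second moment at most $d^{O(1)}$ and mean at least $d^{-O(1)}$. Polynomially many simulations thus estimate the mean within a factor of two, with probability at least $2/3$. This estimates $V^\star$ within $O(\alpha)$, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
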